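\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\av}{av}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pf}{\par\emph{Proof}. }
\newcommand{\epf}{\hfill$\blacksquare$\par}

\title{\LARGE\bf Generalized Nash Equilibrium Problems with Private Linear Constraints: A Communication Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which private coupling constraints allow a generalized Nash equilibrium of a strongly monotone game to be found with little communication. A block of constraints is fixed. Its action sets are polytopes, each player's constraint is linear (or jointly convex, if his action is scalar), and each player has a feasible action whatever the others do. No constraint qualification is assumed. A network has $k$ parts, coupled through the costs, each of which is a copy of the block or a player without coupling constraints. We prove that exactly one of two cases occurs. If some nonempty set of feasible profiles is closed under the unilateral moves that the players' own constraints permit, then the constraints coincide with a shared constraint on an affine slice, and $O(k\log^2k)$ bits suffice at every fixed condition number and accuracy. Otherwise, every randomized algorithm needs $2^{\Omega(k)}$ bits, at a condition number and an accuracy that depend only on the block. Deciding which case holds is NP-hard. In the first case we also give an inexact-ADMM algorithm for linear constraints, which converges once each player is told his part of the slice.
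\end{abstract}

\section{Introduction}
Distributed computation of a generalized Nash equilibrium (GNE) is a basic task in power grids, communication networks and other systems whose users restrict one another's choices. Most algorithms assume that the coupling constraints are \emph{shared}, so that one convex set binds all players. A GNE can then be obtained from a variational inequality \cite{rosen,ffp}, which is easy to solve when the game is strongly monotone.

Salehisadaghiani and Pavel \cite{source} consider a more general model. Each player has a \emph{private} linear constraint, which involves everyone's actions but binds him alone, and he can satisfy it whatever the others do. They propose an algorithm based on the alternating direction method of multipliers (ADMM). Their analysis uses a kernel condition on the constraint matrices, which their simulations suggest is unnecessary.

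This raises a question that does not depend on the choice of algorithm: for which private constraints can the players find a GNE efficiently at all? We answer it for strongly monotone games, measuring efficiency by the number of bits exchanged.

\emph{\textbf{Related Works.}} Distributed algorithms for shared constraints are developed in \cite{yi,pavel} and, recently, in \cite{li,yin}. For constraints that are not shared, convergence is known under additional conditions, such as monotonicity of a primal-dual map \cite{zhu}, nonsingularity of the KKT system \cite{fks}, or slow variation of the feasible sets \cite{nesterov}. Conditions under which a variational inequality yields a GNE are studied in \cite{harker,kulkarni}.

On the negative side, concave games are PPAD-hard in general \cite{pvz}. The closest result to ours is in \cite{bccf}, where monotone games with non-shared linear constraints are shown to be PPAD-hard. That reduction chooses the constraints, and uses them to make one player copy another. Here the constraints are given and only the costs can be chosen, in the spirit of Schaefer's classification of satisfiability problems \cite{schaefer}.

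Our lower bound starts from the communication complexity of Brouwer fixed points \cite{gkp}, which builds on \cite{rw,br}. We borrow the idea of making the failure of a gadget reveal a solution of a hard problem \cite{fghs,bc,bcch}. We also use gauges of contractive polytopes as Lyapunov functions, a standard tool of constrained control \cite{blanchini}.

\emph{\textbf{Contributions.}} We fix a block of private constraints on polytopes, each linear or, for a scalar action, jointly convex. As in \cite{source}, every player always has a feasible action. We consider networks of $k$ parts, each a copy of the block or a player without coupling constraints. Call a nonempty set of feasible profiles \emph{absorbing} if no player can leave it by a move that respects his own constraint.
\begin{itemize}
\item If the block has an absorbing set, it contains a game with a shared constraint, and strongly monotone games are solved with polynomial communication (Theorem~\ref{upper}).
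\item If it has none, every algorithm needs $2^{\Omega(k)}$ bits at some fixed condition number and fixed average accuracy. This holds even with public constraints, randomization and unlimited local computation (Theorem~\ref{lower}).
\end{itemize}
The second statement is the main result. It says that, in this model, sharing on a slice is the only property of the constraints that makes all strongly monotone games tractable.

The classification includes equality constraints, feasible sets without interior, and blocks with a continuum of equilibria in which the players obstruct one another. These cases are the main difficulty. A move that breaks another player's constraint lets one player influence another without reaction, but only near certain profiles, and the equilibrium may lie elsewhere. We treat the constraints as a control system and construct a finite decision tree of convex costs that dislodges \emph{every} feasible profile. We then run this tree in many copies of the block, inside one strongly monotone game, so that avoiding its decisions requires finding a Brouwer fixed point.

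Section~II gives the model. Section~III treats blocks with an absorbing set, and Section~IV proves the lower bound. Section~V contains examples, including the NP-hardness of the criterion, and Section~VI concludes.

\section{Problem Statement}
Let $V=\{1,\ldots,N\}$ be a set of players. A \emph{block} $\Gamma$ consists of the following data:
\begin{itemize}
\item $\Omega_i\subset\R^{n_i}$: Action set of player $i$, with $\Omega=\prod_i\Omega_i\subset\R^n$,
\item $\X_i\subset\Omega$: Private constraint of player $i$.
\end{itemize}
They determine the following sets:
\begin{itemize}
\item $\X_i(x_{-i})=\{y_i:(y_i,x_{-i})\in\X_i\}$: Actions available to player $i$,
\item $K(x)=\prod_i\X_i(x_{-i})$: Actions available to all players,
\item $X=\bigcap_i\X_i=\{x:x\in K(x)\}$: Feasible profiles.
\end{itemize}

\begin{assumption}\label{ass}
For every $i\in V$,
\begin{itemize}
\item $\Omega_i$ is a nonempty polytope and $\X_i$ is closed and convex,
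\item $\X_i$ is a polytope or $n_i=1$,
\item $\X_i(x_{-i})\neq\emptyset$ for every $x\in\Omega$.
\end{itemize}
\end{assumption}

This assumption is in force throughout. For a convex set $S$, we write $\ri S$ for its relative interior and $\lin S$ for the subspace parallel to its affine hull $\aff S$. The graph of $K$ is compact and convex, so for $t\in[0,1]$,
\begin{equation}\label{conv}
K((1-t)x+ty)\supset(1-t)K(x)+tK(y).
\end{equation}

\begin{lemma}\label{basic}
The map $K$ is continuous on $\Omega$. If $x\in X$, $y\in K(x)$ and $d=(y-x)/2$, then $x'+d\in K(x')$ for all $x'\in X$ near $x$.
\end{lemma}
\pf Upper semicontinuity follows from compactness of the graph. Since $\Omega$ is a polytope, each $x'\in\Omega$ near $x$ equals $(1-t)x+tx''$ with $x''\in\Omega$ and $t=O(\|x'-x\|)$. Thus \eqref{conv} gives lower semicontinuity.

For the second claim, let $g\le0$ be an affine inequality defining a polytope $\X_i$. If $\nabla_ig^Td_i\le0$, the move $d_i$ preserves it. Otherwise $g(x_i+d_i,x_{-i})<g(y_i,x_{-i})\le0$, and the strict inequality persists near $x$. If $n_i=1$, the claim follows from continuity of the endpoints of the interval $\X_i(x_{-i})$.\epf

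Each player has a continuous cost $J_i$, convex and $C^1$ in $x_i$. The pseudo-gradient is $F=(\nabla_iJ_i)_{i\in V}$.

\begin{definition}
A profile $x^*\in X$ is a GNE if, for every $i$, $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $\X_i(x^*_{-i})$.
\end{definition}

A GNE exists by Lemma~\ref{basic} and \cite{debreu}. The GNEs are the zeros of the residual
\[
r(x)=x-\proj_{K(x)}(x-F(x)).
\]

\begin{definition}
A nonempty set $C\subset X$ is \emph{absorbing} if $(y_i,x_{-i})\in C$ whenever $x\in C$, $i\in V$ and $y_i\in\X_i(x_{-i})$.
\end{definition}

The set $C$ need not be closed or convex. If the constraints are shared, $X$ itself is absorbing.

A \emph{free player} has action set $[0,1]$ and appears in no coupling constraint. A \emph{$\Gamma$-network of size $k$} consists of $k$ disjoint groups of players, each a copy of $\Gamma$ or a single free player. Costs may depend on the actions in all groups. A game on the network is \emph{$\kappa$-conditioned} if, for all profiles $x,y$,
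\begin{gather}
(F(x)-F(y))^T(x-y)\ge\|x-y\|^2,\label{mono}\\
\|F(x)-F(y)\|\le\kappa\|x-y\|,\label{lip}
\end{gather}
and $\|F(x)\|\le\kappa\sqrt k$. A profile $x$ is an \emph{$\varepsilon$-GNE} if $\|r(x)\|\le\varepsilon\sqrt k$ or if $x$ is within distance $\varepsilon\sqrt k$ of a GNE. Thus errors are only required to be small on average, and $x$ may violate the coupling constraints.

To measure communication, we split the players into two parties. The constraints are public, and each party knows the costs of its own members. The parties exchange bits, and each outputs its members' actions. A distributed algorithm on any communication graph induces such a protocol, so lower bounds apply to the total number of bits it sends.

\section{Distributed Inexact-ADMM Algorithm}
We first show that an absorbing set can be replaced by a slice of $X$.

\begin{lemma}\label{slice}
If $\Gamma$ has an absorbing set, there are affine subspaces $\A_i\subset\R^{n_i}$ such that $X\cap\A$ is absorbing, where $\A=\prod_i\A_i$.
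\end{lemma}
\pf Let $C$ be absorbing. Each point of $X$ lies in the relative interior of exactly one face of $X$ \cite[Thm.~18.2]{rock}. Choose $x\in C$ whose face $\Phi$ has the largest dimension, and set
\[
\A_i=x_i+\{d_i:(d_i,0)\in\lin\Phi\}.
\]
Then $X\cap\A\subset X\cap\aff\Phi=\Phi$. The set $O=\A\cap\ri\Phi$ is convex and open in $\A$, so each of its points is joined to $x$ by finitely many unilateral moves within $O\subset X$. Hence $O\subset C$.

Let $z\in X\cap\A$ and $z'=(y_i,z_{-i})\in\X_i$. For $0<t<1$, put $z_t=(1-t)z+tx\in O$ and $z_t'=(1-t)z'+tx\in\X_i$. These differ only in the $i$th action, so both $z'_t$ and the midpoint of $z_t$ and $z_t'$ belong to $C$. The face of that midpoint contains $z_t$ and $z_t'$. It therefore contains $\Phi$, and equals $\Phi$ by maximality. Thus $z'-z\in\lin\Phi$, which gives $z'\in\A$. Letting $t\to0$ in $z'_t\in X$ gives $z'\in X$.\epf

Fix such a slice $C=X\cap\A$. Under \eqref{mono} and \eqref{lip}, there is a unique $x^*\in C$ with
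\begin{equation}\label{vi}
F(x^*)^T(y-x^*)\ge0\quad\forall y\in C.
\end{equation}
Every permitted unilateral move from $x^*$ stays in $C$, so $x^*$ is a GNE.

Now let the players communicate over a connected undirected graph $G_C$, with neighbor sets $N_i$, Laplacian $L$ and algebraic connectivity $\lambda_2$. Player $i$ knows $J_i$ and $C_i=\{x\in\X_i:x_i\in\A_i\}$. The subspace $\A_i$ does not depend on the costs, and we assume it is given to him in advance. Let $F^i(x)\in\R^n$ be $\nabla_iJ_i(x)$ padded with zeros. The algorithm is the inexact consensus ADMM of \cite{chang,source,ssp}, with each estimate projected onto its owner's constraint.

\noindent1- \textbf{\emph{Initialization Step:}} Player $i$ chooses an estimate $x^i(0)\in\Omega$ and sets $U^i(0)=0$.

\noindent2- \textbf{\emph{Communication Step:}} At iteration $t$, he sends $x^i(t-1)$ to his neighbors.

\noindent3- \textbf{\emph{Action Update Step:}} With all estimates on the right taken at time $t-1$, he sets
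\begin{align*}
U^i(t)&=U^i(t-1)+c\textstyle\sum_{j\in N_i}(x^i-x^j),\\
x^i(t)&=\proj_{C_i}\frac{\beta x^i+c\sum_{j\in N_i}(x^i+x^j)-U^i(t)-F^i(x^i)}{\beta+2c|N_i|}.
\end{align*}

\begin{theorem}\label{upper}
Let $\Gamma$ satisfy Assumption~\ref{ass} and have an absorbing set.

(a) For $\kappa\ge1$, $\varepsilon\in(0,1)$, every $\Gamma$-network of size $k$ and every split, a deterministic protocol finds an $\varepsilon$-GNE of every $\kappa$-conditioned game with $O(\kappa^2k\log^2(2\kappa k/\varepsilon))$ bits. The constant depends only on $\Gamma$.

(b) Suppose that all $\X_i$ are polytopes and that a game on $\Gamma$ satisfies \eqref{mono} and \eqref{lip}. If $\beta\ge2N\kappa^2$ and $c\ge10N\kappa^2/\lambda_2$, then every estimate $x^i(t)$ converges to the GNE $x^*$.
\end{theorem}

Part (b) applies to networks too, since a network is itself a block and products of absorbing sets are absorbing.

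\pf (a) Let $C$ be the product of the slices and of the free players' intervals. The map $x\mapsto\proj_C(x-\kappa^{-2}F(x))$ contracts by a factor of at most $1-\kappa^{-2}/2$, and its fixed point solves \eqref{vi}. Both parties run this iteration. They exchange $F(x)$ with error at most $\varepsilon\sqrt k/4$, using $O(k\log(2\kappa k/\varepsilon))$ bits per step. The accumulated error is at most $\varepsilon\sqrt k/2$, and $O(\kappa^2\log(2/\varepsilon))$ steps suffice.

(b) We use the restricted monotonicity argument of \cite{ssp,pavel}. Underlined symbols denote stacked vectors, and $\underline F(\underline x)=(F^i(x^i))_i$. Since the $C_i$ are polytopes with intersection $C$, \eqref{vi} gives $-F(x^*)=\sum_in^i$ with $n^i$ normal to $C_i$ at $x^*$. The vectors $U^{i*}=-F^i(x^*)-n^i$ sum to zero, as do the $U^i(t)$.

Put $M=\beta I+c(2\,\mathrm{diag}(|N_i|)-L)\succeq\beta I$. The update and monotonicity of normal cones give
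\begin{multline*}
\big[M(\underline x(t)-\underline x(t-1))+\underline U(t+1)-\underline U^*\\
+\underline F(\underline x(t-1))-\underline F(\underline x^*)\big]^T(\underline x(t)-\underline x^*)\le0.
\end{multline*}
Let $e=\|\underline x(t)-\underline x^*\|$ and $\Delta=\|\underline x(t)-\underline x(t-1)\|$, and let $p$ be the distance from $\underline x(t)$ to the consensus subspace. Apply \eqref{mono} at the average estimate, and use that $\underline F$ is $\kappa$-Lipschitz. The terms containing $\underline F$ then contribute at least
\[
\frac{e^2-p^2}{N}-\kappa e(\Delta+2p)\ge\frac{e^2}{2N}-N\kappa^2(\Delta^2+5p^2).
\]
Since $\underline U(t+1)-\underline U(t)=cL\underline x(t)$, the other terms contribute at least $\mathcal E_t-\mathcal E_{t-1}+\frac\beta2\Delta^2+\frac{c\lambda_2}2p^2$, where
\[
\mathcal E_t=\tfrac12\|\underline x(t)-\underline x^*\|_M^2+\tfrac1{2c}\|\underline U(t+1)-\underline U^*\|^2_{L^\dagger}.
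\]
Hence $\mathcal E_t+e^2/(2N)\le\mathcal E_{t-1}$, and the squared errors are summable.\epf

\section{Lower Bound Proof}
\begin{theorem}\label{lower}
Let $\Gamma$ satisfy Assumption~\ref{ass} and have no absorbing set. There are $\kappa,\varepsilon,\alpha>0$, depending only on $\Gamma$, with the following property. For every sufficiently large $k$, there are a $\Gamma$-network of size $k$ and a split such that any protocol that finds an $\varepsilon$-GNE of every $\kappa$-conditioned game with probability at least $2/3$ uses at least $2^{\alpha k}$ bits in the worst case.
\end{theorem}

Subsections A and B concern a single block and construct the decision tree. Subsections C and D turn the tree into a game.

\subsection{Tests}
A \emph{potential} is a convex function $\Lambda:\R^n\to\R$ with Lipschitz gradient. A list $(\Lambda_0,\ldots,\Lambda_\ell)$ of potentials represents a common cost in which earlier entries have much larger weights. A vector $d$ is a \emph{witness} for the list at $x\in X$ if, for some index $s$ and all $x'\in X$ near $x$,
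\begin{gather*}
x'+d\in K(x'),\qquad\nabla\Lambda_s(x')^Td<0,\\
\nabla\Lambda_{s'}(x')^Td\le0\quad\forall s'<s.
\end{gather*}
A witness remains one if we append potentials to the list or repeat an entry in place.

A \emph{test} is a finite rooted binary tree. Every node $v$ carries a potential $\Lambda_v$. Every inner node $v$ has children $v^+,v^-$ and carries a Lipschitz function $\sigma_v:\R^n\to[-1,1]$. Each $x\in\Omega$ \emph{reaches} the root, and it reaches $v^\pm$ if it reaches $v$ and
\begin{equation}\label{reach}
\pm\sigma_v(\nabla\Lambda_v(x))\ge-\tfrac12.
\end{equation}
A profile may reach both children. Branching depends on $x$ only through $\nabla\Lambda_v(x)$, which is what will make the final game monotone.

Let $\Sigma$ be a list of potentials. A test \emph{refutes $x\in X$ after $\Sigma$} if, for every leaf reached by $x$, the list consisting of $\Sigma$ and then the potentials on the path to that leaf has a witness at $x$. A set is \emph{refutable after $\Sigma$} if one test refutes all its points. We omit ``after $\Sigma$'' when $\Sigma$ is empty.

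Points near $x$ reach only leaves that $x$ reaches, and witnesses at $x$ remain witnesses nearby. Hence the set refuted by a test is open in $X$.

\begin{lemma}\label{glue}
Let $Y\subset X$ be compact and let $\Lambda$ be a potential. If each fiber $\{x\in Y:\nabla\Lambda(x)=p\}$ is refutable after $(\Sigma,\Lambda)$, then $Y$ is refutable after $\Sigma$.
\end{lemma}
\pf Let $\T_p$ be the test for the fiber of $p$. By openness and compactness, there is $\rho_p>0$ such that $\T_p$ works for all $x\in Y$ with $\|\nabla\Lambda(x)-p\|\le2\rho_p$. Finitely many balls, with centers $p_1,\ldots,p_\ell$ and radii $\rho_{p_1},\ldots,\rho_{p_\ell}$, cover $\nabla\Lambda(Y)$.

Form a chain of $\ell$ nodes, all carrying $\Lambda$. At node $j$, let $\sigma$ be $1$ on the $j$th ball and $-1$ outside the concentric ball of twice the radius. Attach $\T_{p_j}$ as the $+$ child and the next node as the $-$ child. The last $-$ child is an arbitrary leaf, which no point of $Y$ reaches.\epf

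For a polytope $P\subset\Omega$, define
\[
Y(P)=\{x\in X:K(x)\subset P\}\subset P.
\]
This set is compact by Lemma~\ref{basic}. The next lemma handles its points near the boundary of $P$.

\begin{lemma}\label{barrier}
Let $\dim P\ge1$, and let $Y(P')$ be refutable for every proper face $P'$ of $P$. Let $S\subset\ri P$ be a nonempty polytope, and put $P_\eta=(1-\eta)P+\eta S$. For every sufficiently small $\eta>0$, there is a potential $B_\eta$ such that:

(i) If $x,y\in P_\eta$, then $\nabla B_\eta(x')^T(y-x)\le0$ for all $x'$ near $x$.

(ii) A compact set $Y\subset Y(P)$ is refutable if $Y\cap P_\eta$ is refutable after $B_\eta$.

In particular, every compact $Y\subset Y(P)$ disjoint from $\ri P$ is refutable.
\end{lemma}
\pf The outer facet normals $a_f\in\lin P$ of $P_\eta$ do not depend on $\eta\in(0,1)$ \cite[Prop.~7.12]{ziegler}. With $h_P,h_S$ the support functions, put
\[
s_f(x)=\frac{h_P(a_f)-a_f^Tx}{h_P(a_f)-h_S(a_f)},\quad B_\eta=\frac12\sum_f(\eta-s_f)_+^2.
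\]
The denominators are positive because $S\subset\ri P$. On $P$, the function $s_f$ is nonnegative and vanishes exactly on a proper face $P^f$. Moreover, $P_\eta=\{x\in P:s_f(x)\ge\eta\ \forall f\}$.

In (i), terms with $s_f(x)>\eta$ vanish near $x$, and the others satisfy $\nabla s_f^T(y-x)\ge0$. This proves (i).

For (ii), write $\phi_f=(\eta-s_f)_+$. We have
\[
(\nabla B_\eta(x)-\nabla B_\eta(y))^T(x-y)\ge\textstyle\sum_f(\phi_f(x)-\phi_f(y))^2,
\]
so each $\phi_f$ is constant on the fibers of $\nabla B_\eta$. A fiber in $Y$ therefore lies in $P_\eta$ or in one of the sets
\[
Z_{f,\eta}=\{x\in Y(P):s_f(x)<\eta\}.
\]
Let $\T_f$ refute $Y(P^f)$. By Lemma~\ref{glue}, it suffices to show that $\T_f$ refutes $Z_{f,\eta}$ after $B_\eta$ when $\eta$ is small.

Fix $z\in Y(P)\cap P^f$. Choose $\eta_z>0$ and a neighborhood $O_z$ of $z$, open in $X$, on which $s_g>\eta_z$ for every $g$ with $s_g(z)>0$. Any $d\in K(z)-z$ satisfies $\nabla s_g^Td\ge0$ when $s_g(z)=0$, because $K(z)\subset P$. Thus, for $\eta\le\eta_z$ and $x\in O_z$,
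\begin{equation}\label{work}
\nabla B_\eta(x)^Td\le-\phi_f(x)\nabla s_f^Td\le0.
\end{equation}
If $z\in Y(P^f)$, shrink $O_z$ so that the witnesses for $\T_f$ at $z$ serve throughout $O_z$. By \eqref{work}, they remain witnesses after $B_\eta$. If $z\notin Y(P^f)$, some $y\in K(z)$ has $s_f(y)>0$. Shrink $O_z$ so that Lemma~\ref{basic} applies to $d=(y-z)/2$. By \eqref{work}, $d$ is a witness for $B_\eta$ alone at each point of $O_z\cap Z_{f,\eta}$.

The sets $O_z$ do not depend on $\eta$. Finitely many cover $Y(P)\cap P^f$, and by compactness they cover $Z_{f,\eta}$ for small $\eta$. This proves (ii). The last assertion follows from $P_\eta\subset\ri P$.\epf

\subsection{Existence of a Test}
The \emph{gauge} of a polytope $Q$ about $z\in\ri Q$ is
\[
\gamma(x)=\min\{t\ge0:x\in z+t(Q-z)\},
\]
extended from $\aff Q$ by orthogonal projection. It is convex and Lipschitz. It can therefore be approximated uniformly on bounded sets by strictly convex potentials, namely Moreau envelopes plus small quadratics.

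\begin{proposition}\label{test}
If $\Gamma$ has no absorbing set, then $X$ is refutable.
\end{proposition}
\pf An \emph{invariant section} is a set $Q=\Omega\cap\mathcal H$, with $\mathcal H$ an affine subspace, such that $K(x)\subset Q$ for all $x\in Q$. We show by induction on $\dim P$ that $Y=Y(P)$ is refutable for every face $P$ of every invariant section $Q$, including $P=Q$. The choice $P=Q=\Omega$ gives the proposition.

If $P$ is a point, $Y$ is empty, since otherwise it would be absorbing. Let $\dim P\ge1$. By induction, Lemma~\ref{barrier} applies, so we may assume that there is $x\in Y\cap\ri P$.

Any $y\in P$ occurs in a decomposition $x=(1-t)y'+ty$ with $y'\in P$ and $0<t<1$. By \eqref{conv}, $(1-t)K(y')+tK(y)\subset P$. Both $K(y')$ and $K(y)$ are nonempty subsets of $Q$, and $P$ is a face of $Q$, so $K(y)\subset P$. Hence $P=\Omega\cap\aff P$ is itself an invariant section, and $Y=X\cap P$ is convex.

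Choose $c\in\ri Y$. Since $Y$ meets $\ri P$, we have $c\in\ri P$. For $x\in Y$ and small $t>0$, we can write $c=(1-t)x'+tx$ with $x'\in Y$. As $x'\in K(x')$, \eqref{conv} gives
\begin{equation}\label{dirs}
t(K(x)-x)\subset K(c)-c.
\end{equation}

\emph{Case 1: $c\notin\ri K(c)$.} Choose $u$ such that $u^T(y-c)$ is nonpositive, but not identically zero, for $y\in K(c)$. By \eqref{dirs}, $u^T(y-x)\le0$ for all $x\in Y$ and $y\in K(x)$. Let $Y'$ be the compact set of $x\in Y$ for which $u^Ty$ is constant on $K(x)$.

A point of $\ri P$ is a convex combination of a point of $P$ and $c$, with positive weight on $c$. By \eqref{conv}, it is not in $Y'$. Lemma~\ref{barrier} thus provides a test refuting $Y'$.

This test refutes all of $Y$ after $\Lambda(x)=u^Tx$. Indeed, its witnesses at points of $Y'$ satisfy $u^Td=0$, and at the other points Lemma~\ref{basic} gives a witness for $\Lambda$ alone. Lemma~\ref{glue} finishes this case.

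In the remaining cases $c\in\ri K(c)$. Put $T=\lin K(c)$. By \eqref{dirs}, all witnesses at points of $Y$ lie in $T$, so they are orthogonal to the gradient of $\frac12\|\proj_{T^\perp}x\|^2$. By Lemma~\ref{glue}, $Y$ is refutable as soon as every \emph{layer} $Y\cap(x+T)$, $x\in Y$, is refutable.

Consider the control system $x^{t+1}\in K(x^t)$. Its reachable sets $K^\ell(c)\subset P$ are convex and increase with $\ell$. If $S\subset P$ is convex and $c\in\ri S$, then $(c,c)$ is in the relative interior of the graph of $K$ over $S$, and so $c\in\ri K(S)$ \cite[Thms.~6.8, 6.6]{rock}. Hence $c\in\ri K^\ell(c)$ for all $\ell$. Fix $\ell\ge1$ for which $R=\lin K^\ell(c)$ is largest. Then $T\subset R\subset\lin P$.

\emph{Case 2: $R\ne\lin P$.} Let $x\in Y$ and $y\in P\cap(x+R)$. For small $t>0$, write $c=(1-t)x'+tx$ with $x'\in Y$. Then $(1-t)x'+ty=c+t(y-x)\in K^\ell(c)$, and \eqref{conv} gives
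\[
c+t(K(y)-x)\subset K^{\ell+1}(c)\subset c+R.
\]
Thus $P\cap(x+R)$ is an invariant section of smaller dimension. It contains the layer through $x$, which is therefore refutable by induction.

\emph{Case 3: $T\ne R=\lin P$.} We steer each layer toward a feasible point outside it. This takes three steps.

First, there are points $c'\in Y$ arbitrarily near $c$ with $c'-c\notin T$. Let $W\subset R\times R$ be the subspace parallel to the graph of $K$ over $P$. Since $(c,c)$ is in the relative interior of that graph, $\{w:(0,w)\in W\}=T$. Hence $\dim W=\dim R+\dim T$, and $W_0=\{v:(v,v)\in W\}$ has dimension at least $\dim T$.

If $W_0\subset T$, then $W_0=T$. In that event $v\in T$ and $(v,w)\in W$ imply $w\in T$, so $K^\ell(c)\subset c+T$, contrary to $R\ne T$. We may therefore take $c'=c+v$ with $v\in W_0\setminus T$ small.

Second, there is a polytope $S\subset\ri P$ with $\lin S=R$ and $c\in\ri S$ such that $K(x)$ meets $\ri S$ for all $x\in S$. To construct it, translate $c$ to $0$ and define on $P$
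\[
\Psi(x)=\min\Big\{\sum_{t<\ell}\|x^t\|:\ x^0=x,\ x^{t+1}\in K(x^t),\ x^\ell=0\Big\}.
\]
This function is convex, possibly infinite, and $\Psi(0)=0$. For small $t$ and all $y\in P$, we have $0\in(1-t)K^\ell(0)+tK^\ell(y)\subset K^\ell(ty)$. So $\Psi$ is finite near $0$ in $R$. It is therefore continuous there, and $\|x\|\le\Psi(x)\le b\|x\|$ for some $b>1$.

Shifting an optimal trajectory by one step gives $x^1\in K(x)$ with
\[
\Psi(x^1)\le\Psi(x)-\|x\|\le(1-1/b)\Psi(x).
\]
For small $\rho>0$, take a polytope $S\subset\{\Psi\le\rho\}$ whose relative interior contains $\{\Psi\le(1-1/b)\rho\}$. It has the required property.

Third, apply Lemma~\ref{barrier} with this $S$, and choose $c'\in\ri S$ as in the first step. By \eqref{conv}, $K(y)$ meets $\ri P_\eta$ for every $y\in P_\eta$. A layer $Y'$ misses at least one point $z\in\{c,c'\}$. Let $\gamma$ be the gauge of $P_\eta$ about $z$.

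For $x\in Y'\cap P_\eta$, write $x=(1-t)z+ty$ with $t=\gamma(x)>0$ and $y\in P_\eta$. If $y'\in K(y)\cap\ri P_\eta$, the point $(1-t)z+ty'\in K(x)$ has gauge less than $t$. So the continuous function $\gamma(x)-\min_{K(x)}\gamma$ has a positive lower bound on the compact set $Y'\cap P_\eta$.

Take a potential $\tilde\gamma$ within one third of that bound of $\gamma$ on $P$. A minimizer $x^+$ of $\gamma$ over $K(x)$ lies in $P_\eta$ and satisfies $\tilde\gamma(x^+)<\tilde\gamma(x)$. By convexity and Lemmas~\ref{basic} and~\ref{barrier}(i), $(x^+-x)/2$ is a witness for $(B_\eta,\tilde\gamma)$. Lemma~\ref{barrier}(ii) shows that $Y'$ is refutable.

\emph{Case 4: $T=\lin P$.} Since $K(c)$ is a product, so is $P=\Omega\cap(c+T)=\prod_jP_j$. The set $Y$ is not absorbing. Hence there are $x\in Y$ and $x'\in K(x)\setminus X$ that differ only in the action of one player $i$.

Put $z=(1-t)x+tc$ and $z'=(1-t)x'+tc$, with $t>0$ so small that $z'\notin X$. By \eqref{conv}, both points are interior to $K(z)$ relative to $\aff P$. Apply Lemma~\ref{barrier} with $S=\{z\}$ and with $\eta$ so small that $z'\in P_\eta$. If $\gamma_j$ is the gauge of $P_j$ about $z_j$, then $P_\eta$ is the product set $\{x\in P:\max_j\gamma_j(x_j)\le1-\eta\}$. We need two facts.

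(A) Choose $\rho>0$ with $z-\rho(P-z)\subset K(z)$. Let $x\in P_\eta$ and $\tau=\max_j\gamma_j(x_j)$. Write $x=(1-\tau)z+\tau y$ with $y\in P$, and take $y'\in K(y)$. Since $1-\tau\ge\eta$, \eqref{conv} gives
\[
z+(\tau-\eta\rho)_+(y'-z)\in K(x).
\]
So each player has an available action of gauge at most $(\tau-\eta\rho)_+$.

(B) There is $\delta>0$ such that $x\in P$ and $\max_{j\ne i}\gamma_j(x_j)\le\delta$ imply $z_i'\in\X_i(x_{-i})$ and $(z_i',x_{-i})\notin X$. This follows from \eqref{conv}, the interior position of $z'$ in $K(z)$, and closedness of $X$.

Choose strictly convex potentials $\tilde\gamma_j$ on $\R^{n_j}$ within $\min(\delta,\eta\rho)/3$ of $\gamma_j$ on $P_j$. Put $\Lambda(x)=\sum_{j\ne i}\tilde\gamma_j(x_j)$. On a fiber of $\nabla\Lambda$ in $Y\cap P_\eta$, the actions $x_{-i}$ are constant.

If $\max_{j\ne i}\gamma_j(x_j)\le\delta$ on the fiber, use the one-node test $\|x_i-z_i'\|^2$. By (B), $x_i\ne z_i'$, and moving player $i$ halfway to $z_i'$ is a witness after $(B_\eta,\Lambda)$.

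Otherwise use the one-node test $\tilde\gamma_i(x_i)$. By (A), a player $j$ of largest gauge can lower it by at least $\min(\delta,\eta\rho)$, which lowers $\tilde\gamma_j$. Half of this unilateral move is a witness. The strict decrease occurs in $\Lambda$ if $j\ne i$, and in $\tilde\gamma_i$ if $j=i$.

Both moves stay in $P_\eta$, so Lemma~\ref{barrier}(i) gives the required inequality for $B_\eta$. Lemmas~\ref{glue} and~\ref{barrier}(ii) complete the proof.\epf

\subsection{Switching Thresholds}
To run a test with continuous costs, we compare $\sigma_v$ with a threshold in $[-\frac12,\frac12]$. This fails when the two are nearly equal. We will make it hard to arrange such ties in most copies at once. Write $|v|_2=\|v\|/\sqrt\ell$ for $v\in\R^\ell$, and $\av$ for the average over coordinates. We use the following result.

\begin{proposition}[{\cite[Cor.~1.3]{gkp}}]\label{brouwer}
There are constants $\lambda,\varepsilon_0>0$ for which the following problem has randomized communication complexity $2^{\Omega(\nu)}$, for even $\nu$. Two parties hold maps $f_A,f_B:[0,1]^\nu\to[0,1]^{\nu/2}$, respectively, each $\lambda$-Lipschitz for $|\cdot|_2$. They must find $h\in[0,1]^\nu$ with $|f(h)-h|_2\le\varepsilon_0$, where $f=(f_A,f_B)$.
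\end{proposition}

Only a small fraction of the copies may have passed the earlier levels of the tree. We therefore need a Lipschitz code that survives erasure of the other copies. Below, $a_j$ is the extent to which copy $j$ is still in use.

\begin{lemma}\label{code}
For $\delta,\epsilon\in(0,1]$, there are $\delta'\in(0,\delta)$ and $b\ge1$ with the following property. Whenever $m\ge b\nu$, there are maps $E:[0,1]^\nu\to[-\frac12,\frac12]^m$ and $H:[0,1]^m\times[-1,1]^m\to[0,1]^\nu$, both $b$-Lipschitz for $|\cdot|_2$, such that
\begin{equation}\label{match}
\av(a_j)\ge\delta,\qquad\av\big(a_j|y_j-E_j(h)|\big)\le\delta'
\end{equation}
implies $|H(a,y)-h|_2\le3\epsilon$.
\end{lemma}
\pf Let $E_j(h)=\frac12\tanh(g_j^Th)$, with independent $g_j\sim\mathcal N(0,I/\nu)$. With probability at least $1-2e^{-m/2}$, the matrix with rows $g_j^T$ has norm at most $3\sqrt{m/\nu}$ \cite[Cor.~5.35]{vershynin}. In that event $E$ is $\frac32$-Lipschitz.

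Suppose $|h-h'|_2\ge\epsilon/2$. The Gaussians $g_j^Th$ and $g_j^Th'$ have variance at most $1$, and their difference has variance at least $\epsilon^2/4$. So there is $\tau=\tau(\delta,\epsilon)\in(0,1)$ such that $|E_j(h)-E_j(h')|<\tau$ has probability at most $\delta/4$. By Hoeffding's inequality, this happens for more than $\delta m/2$ indices with probability at most $e^{-\delta^2m/8}$.

Take a grid of mesh $\zeta=\min(\epsilon/4,\tau\delta/12)$, with at most $(2/\zeta)^\nu$ points. For large $b$, a union bound gives a $\frac32$-Lipschitz $E$ with at most $\delta m/2$ such indices for every pair of grid points at distance at least $\epsilon/2$. Rounding to the grid shows that $\av(a_j)\ge\delta$ and $|h-h'|_2\ge\epsilon$ imply
\begin{equation}\label{sep}
\av\big(a_j|E_j(h)-E_j(h')|\big)\ge\frac{\tau\delta}2-3\zeta\ge\frac{\tau\delta}4=:5\delta'.
\end{equation}

Say that $h$ \emph{matches} $(a,y)$ if \eqref{match} holds. Let $h,h'$ match $(a,y),(a',y')$, and put $d=(|a-a'|_2^2+|y-y'|_2^2)^{1/2}$. If $d\le\delta'$, the left side of \eqref{sep} is at most $2\delta'+d+\frac32d<5\delta'$, so $|h-h'|_2<\epsilon$. Since $|h-h'|_2\le1$, in all cases $|h-h'|_2\le\epsilon+d/\delta'$.

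Among the pairs that have a match, choose a maximal $\epsilon\delta'$-separated set for the distance $d$, and assign a match to each of its elements. This assignment is $(2/\delta')$-Lipschitz. Extend it by Kirszbraun's theorem and project onto the cube to obtain $H$. A pair matched by $h$ is within $\epsilon\delta'$ of a chosen pair, so $|H(a,y)-h|_2\le2\epsilon+\epsilon$. Finally, increase $b$ to cover the Lipschitz constants.\epf

\subsection{Proof of Theorem~\ref{lower}}
All constants below depend only on $\Gamma$. Take a test refuting $X$. Extend its leaves with zero potentials until it is a complete binary tree of depth $D\ge1$. Write $|v|$ for the depth of a node.

Assume $\varepsilon_0\le1$ and put $\delta_0=1$. For $s=0,\ldots,D-1$, apply Lemma~\ref{code} to $(\delta_s,\varepsilon_0/6)$, obtaining $\delta'_s$ and $b_s$, and put $\delta_{s+1}=\delta_s'/2$. Let $\theta=\delta_D/2$. Given a large $k$, take $m=\lfloor k/(2^{D+1}+D)\rfloor$, and let $\nu$ be the largest even integer not exceeding $m/\max_sb_s$. Then $m,\nu=\Theta(k)$. Fix the corresponding maps $E^s,H^s$, which are public.

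\emph{Step 1: The game.} Let $f$ be an instance of Proposition~\ref{brouwer}. The network has the following actions:
\begin{itemize}
\item $x^j\in\Omega$, $j\le m$: Profile in the $j$th copy of $\Gamma$,
\item $a_{jv}\in[0,1]$: A free player for each copy $j$ and each non-root node $v$,
\item $h^s\in[0,1]^\nu$, $s<D$: A group of $\nu$ free players for each level.
\end{itemize}
Pad the network to size $k$ with free players of cost $u^2/2$, which play no further role. For the root $v$, put $a_{jv}=1$. Let $a^s$ collect the $a_{jv}$ with $|v|=s$, and define
\begin{align*}
w_{jv}&=\min(1,a_{jv}/\theta),\\
\xi_j^s&=\textstyle\sum_{|v|=s}w_{jv}\nabla\Lambda_v(x^j),\\
y_j^s&=\proj_{[-1,1]}\textstyle\sum_{|v|=s}w_{jv}\sigma_v(\xi^s_j),\\
\bar a_j^s&=\min\big(1,\textstyle\sum_{|v|=s}a_{jv}\big).
\end{align*}
Each free player has a \emph{target} in $[0,1]$. For $|v|=s<D$, the targets are
\begin{align}
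h^s&:\quad f(H^s(\bar a^s,y^s)),\label{th}\\
a_{jv^\pm}&:\quad\tfrac12a_{jv}\big(\pm(y_j^s-E_j^s(h^s))\big)_+.\label{ta}
\end{align}
Arrange these vectors in $M=3D+1$ stages,
\[
(q_1,\ldots,q_M)=(\xi^0,h^0,a^1,\xi^1,h^1,\ldots,a^D,\xi^D).
\]
Each target depends only on earlier stages. Stage $l$ receives a weight $\omega_l\ge1$. A free player in stage $l$, with action $u$ and target $G$, has cost $\frac{\omega_l}2(u-G)^2$. Every player in copy $j$ has cost
\[
\frac{M+1}2\|x^j\|^2+\sum_v\omega_{3|v|+1}\,w_{jv}\Lambda_v(x^j).
\]
The first party consists of the players in the first half of each $h^s$, and the second party of all others. Their costs are determined by $f_A$ and $f_B$, respectively. For a large constant $b$, choose $\omega_M,\ldots,\omega_1$ in turn by
\begin{equation}\label{weights}
\omega_l=b\Big(1+\sum_{l'>l}\omega_{l'}^2\Big).
\end{equation}

\emph{Step 2: The game is $\kappa$-conditioned.} There is a constant $L_0\ge1$, independent of the weights, such that each target vector is $L_0$-Lipschitz in the earlier stages, and each $\xi^s$ is $L_0$-Lipschitz in $x$ and in $a^s$.

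Let $z$ denote a profile of the whole network, and let $\Delta$ denote the difference between two profiles. Then
\[
\Delta F^T\Delta z=(M+1)\|\Delta x\|^2+\textstyle\sum_l\omega_le_l.
\]
Here $e_l=(\Delta q_l-\Delta G_l)^T\Delta q_l$ for a stage of free players with target $G_l$, and $e_l=(\Delta\xi^s)^T\Delta x$ if $q_l=\xi^s$. With $\varrho_l^2=\sum_{l'<l}\|\Delta q_{l'}\|^2$, we claim that
\begin{equation}\label{stage}
e_l\ge\frac{\|\Delta q_l\|^2}{2L_0}-L_0^2\varrho_l^2-L_0\varrho_l\|\Delta x\|.
\end{equation}
For free players, this follows from $\|\Delta G_l\|\le L_0\varrho_l$.

For $\xi^s$, write $\Delta\xi^s=p+p'$, where $p$ is the change due to $x$ at fixed $a^s$, and $\|p'\|\le L_0\varrho_l$. At fixed $a^s$, the map $\xi^s$ is the $L_0$-Lipschitz gradient of a convex function on the whole space. It is therefore cocoercive: $p^T\Delta x\ge\|p\|^2/L_0$. Together with $\|p\|^2\ge\frac12\|\Delta\xi^s\|^2-\|p'\|^2$, this proves \eqref{stage}.

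Young's inequality now gives
\[
\omega_le_l\ge\frac{\omega_l}{2L_0}\|\Delta q_l\|^2-2L_0^2\omega_l^2\varrho_l^2-\|\Delta x\|^2.
\]
If $b\ge4L_0^3$, summing and using \eqref{weights} yields
\[
\Delta F^T\Delta z\ge\|\Delta x\|^2+\textstyle\sum_l\|\Delta q_l\|^2\ge\|\Delta z\|^2.
\]
Once $b$ is fixed, the Lipschitz constant and the coordinates of $F$ are bounded by constants. So the game is $\kappa$-conditioned for a constant $\kappa$.

\emph{Step 3: A copy that follows the test is not in equilibrium.} Say that copy $j$ \emph{follows the test} if $w_{jv}$ is $1$ on the path $v_0,\ldots,v_D$ to a leaf reached by $x^j$, and $0$ elsewhere. Its part of $F$ is then $g(x^j)$, where
\[
g(x)=(M+1)x+\textstyle\sum_s\omega_{3s+1}\nabla\Lambda_{v_s}(x).
\]
The set $Z\subset\Omega$ of points reaching this leaf is compact. Thus finitely many witnesses serve all of $Z\cap X$, and their strict inequalities hold with a uniform margin. If $b$ is large, \eqref{weights} makes the strictly negative term of a witness outweigh all later terms and the term $(M+1)x$. The earlier terms are nonpositive. So every $x\in Z\cap X$ has $d\in K(x)-x$ with $g(x)^Td<0$.

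Fix such a $b\ge4L_0^3$ for all leaves. The function $x-\proj_{K(x)}(x-g(x))$ has no zero on $Z$, and it is continuous by Lemma~\ref{basic}. Hence there is a constant $r_0>0$ such that every copy following the test has residual of norm at least $r_0$.

\emph{Step 4: Many copies follow the test, or a fixed point is revealed.} Consider a profile in which every free player equals his target. By \eqref{ta}, each copy has at most one node with $a_{jv}>0$ at each depth. These nodes form a path along which $a_{jv}$ decreases, and
\[
\bar a_j^{s+1}=\tfrac12\bar a_j^s\,|y_j^s-E_j^s(h^s)|.
\]
Call the $D$ points $p^s=H^s(\bar a^s,y^s)$ \emph{candidates}. Suppose that $|f(p^s)-p^s|_2>\varepsilon_0/2$ for all $s$. By \eqref{th}, $h^s=f(p^s)$. Lemma~\ref{code} then shows that $\av(\bar a^s_j)\ge\delta_s$ implies $\av(\bar a_j^{s+1})\ge\delta_{s+1}$. Since $\bar a^0_j=1$, we obtain $\av(\bar a_j^D)\ge2\theta$. So at least $\theta m$ copies have $\bar a_j^D\ge\theta$.

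In such a copy, $w_{jv}$ is the indicator of a full path $v_0,\ldots,v_D$, and $y_j^s=\sigma_{v_s}(\nabla\Lambda_{v_s}(x^j))$. If $v_{s+1}=v_s^\pm$, then \eqref{ta} gives $\pm y_j^s>\pm E_j^s(h^s)\ge-\frac12$, which is \eqref{reach}. The copy therefore follows the test. By Step 3, the residual of the copies has norm at least $r_0\sqrt{\theta m}$.

\emph{Step 5: The reduction.} Let $\|r(z)\|\le\varepsilon\sqrt k$. Since $\omega_l\ge1$ and the targets lie in $[0,1]$, a free player's residual is at least his distance from his target. Keep $x$ fixed and reset the free players to their targets, stage by stage. The resulting profile $\hat z$ satisfies $\|z-\hat z\|=O(\varepsilon\sqrt k)$.

The sets $K(x^j)$ are unchanged, so the residual of the copies at $\hat z$ is also $O(\varepsilon\sqrt k)$. For a small constant $\varepsilon$, Step 4 shows that some candidate at $\hat z$ has fixed-point error at most $\varepsilon_0/2$. The same argument applies to an exact GNE. Thus every $\varepsilon$-GNE, of either kind, is within $O(\varepsilon\sqrt k)$ of a profile with such a candidate.

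After computing an $\varepsilon$-GNE, the parties exchange their actions to accuracy $\varepsilon$, using $O(k)$ bits. The candidates are public Lipschitz functions of the profile. If $\varepsilon$ is small enough, one candidate of the rounded profile has error at most $3\varepsilon_0/4$. With $O(1)$ further bits, the parties compare their halves of the errors and select a candidate of error at most $\varepsilon_0$.

By Proposition~\ref{brouwer}, the original protocol uses at least $2^{\Omega(\nu)}-O(k)=2^{\Omega(k)}$ bits.\epf

\section{Examples}
\emph{1) Private equalities with scalar actions.} Consider the model of \cite{source}, with nondegenerate intervals $\Omega_i$ and constraints $A^ix=b^i$ satisfying Assumption~\ref{ass}. Write $A^i_j$ for the $j$th column of $A^i$. A player with $A_j^j\ne0$ cannot move from a feasible profile, while a player with $A_j^j=0$ can move anywhere in his interval. So an absorbing set exists if and only if
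\[
A^j_j=0\ \Longrightarrow\ A^i_j=0\quad\forall i,j\in V.
\]
All other blocks of this form require exponential communication in the sense of Theorem~\ref{lower}.

The kernel condition of \cite{source} provides $B^i$ with $B^iA^ix=A_i^ix_i$. It forces $A^i_ix_i=B^ib^i$, and feasibility for every $x_{-i}$ then gives $A^i_j=0$ for $j\neq i$. It therefore falls in the tractable case.

\emph{2) Feasible sets with interior.} Suppose that $\X_i(x_{-i})$ has nonempty interior for all $i$ and all $x\in X$. Then Lemma~\ref{slice} forces $\A=\R^n$, so the block is tractable exactly when $X$ is absorbing. This means that every player's available actions at a feasible profile are those of the shared constraint $X$.

\emph{3) Sharing on a proper slice.} On $[0,1]^4$, let players $1,\ldots,4$ have the respective constraints
\begin{gather*}
x_1\le x_2,\qquad x_2\le2x_1,\\
x_3+x_4\le1+x_1,\qquad x_3+x_4\le1+x_2.
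\end{gather*}
No two constraints agree, and $X$ is not absorbing. Nevertheless, its slice $x_1=x_2=0$ is absorbing, so Theorem~\ref{upper} applies.

\emph{4) Deciding between the two cases is NP-hard.} Given a 3-CNF formula, build a block with action sets $[0,1]$. For each variable, take two players $x_v,x_v'$, both constrained by $x_v=x_v'$. Give its literals the values $x_v$ and $1-x_v$. For each clause, take a player $z_c$ constrained by $z_c\le1-\ell$ for every literal value $\ell$ in the clause, and a player $z_c'$ constrained by $z_c'=z_c$. Assumption~\ref{ass} holds.

A satisfying assignment, with $z=z'=0$, is a profile at which nobody can move, so it forms an absorbing set. Conversely, in an absorbing set no $z_c$ can move, since that would violate the constraint of $z'_c$. Each clause then has a literal of value $1$, and rounding gives a satisfying assignment. The block is therefore tractable if and only if the formula is satisfiable.

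\section{Conclusions}
We classified the blocks of private constraints that satisfy Assumption~\ref{ass}. A block with an absorbing set contains a game with a shared constraint, and strongly monotone games on its networks are solved with polynomial communication. Every other block forces exponential communication at some fixed condition number and accuracy. The proof does not give useful estimates of these two constants, so it leaves room for efficient methods at small condition numbers. It remains open whether the same classification holds for nonlinear constraints on vector actions, where the second part of Lemma~\ref{basic} can fail.

\end{document}
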